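# From Forgetting to Structure: A Sharp Inverse Theorem for Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Which task distributions can be learned sequentially with little forgetting? In linear regression with a shared solution, i.i.d. tasks, and exact fitting, forgetting is known to vanish for all targets exactly when the task projectors commute. We determine what small, nonzero forgetting implies. Let $\varphi$ be the peak of the forgetting curve relative to the initial loss, for normalized losses and an isotropic target. For tasks of rank $n$ in dimension $d$, we prove that one tight frame represents the tasks as coordinate masks with relative mean squared error $O\big(\sqrt{\varphi\log(2n)\log(2d/n)}\big)$. This bound is optimal jointly in $\varphi$, $n$, and $d$. Conversely, a mask representation with error $\delta$ keeps relative forgetting below $12\delta$ at every horizon. The frame needs only $O(d)$ vectors, and an orthonormal basis suffices at the cost of a factor logarithmic in the error.

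## 1 Introduction

A model trained on one task after another may lose what it learned earlier. How much it loses depends on the tasks. Worst-case decay rates in realizable linear regression are now well understood (Evron et al., 2022, 2026; Dereziński & Dong, 2026), but they do not distinguish one task distribution from another. Xu & Ma (2026) ask how the distribution determines forgetting. They give an exact identity for the forgetting curve and bound its decay through coverage, noting that this bound leaves the height of the curve undetermined. They also prove that forgetting vanishes for all targets if and only if the task projectors commute almost surely.

Commuting projectors are coordinate masks in a common orthonormal basis. In that basis the learner acts as a lookup table: each task writes the correct values into some coordinates and leaves the others alone. Exact commutativity, however, is destroyed by an arbitrarily small perturbation of the data. We ask whether every distribution with *small* forgetting is close to one of this kind.

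There are three difficulties. First, a distribution may contain infinitely many tasks, while classical theorems on almost commuting matrices deteriorate with the number of matrices. Second, small commutators do not suffice. Uniformly random rank-one tasks in high dimension almost commute in pairs, yet have no mask structure. Third, different directions are learned at different speeds, so forgetting at any one horizon reveals only part of the distribution.

We answer the question with a sharp inequality. Let $\varphi$ be relative peak forgetting, and let $\delta$ be the relative mean squared distance from a mask representation. For every distribution of rank-$n$ tasks in $\mathbb R^d$,

$$
\frac{\varphi}{12}\;\le\;\delta\;\lesssim\;\sqrt{\varphi\,\log(2n)\,\log(2d/n)}.
$$

**Contributions.**

1. **An inverse theorem.** Small peak forgetting forces an approximate mask representation, and such a representation prevents forgetting. Neither bound depends on the number of tasks or on a coverage gap.
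2. **The exact threshold.** We construct matching distributions for all $n\ge2$, $d\ge 2n$, and all levels of forgetting. Mask structure is forced precisely when $\varphi\ll 1/(\log n\,\log(d/n))$.
3. **Small frames and commuting tasks.** We reduce the representation to $O(d)$ coordinates with constant loss, and to an orthonormal basis with logarithmic loss. This also gives a stability theorem for arbitrarily many almost commuting projectors.

## 2 Setup

Tasks $(X_t,y_t)$ are drawn i.i.d. from a law $\Pi$, with $y_t=X_tw^\star$. Starting at $w_0=0$, the learner moves to the nearest exact solution of each task. With $Q_t=X_t^+X_t$ and $P_t=I-Q_t$, this gives

$$w_t-w^\star=P_t(w_{t-1}-w^\star).$$

We write $Q,P$ for a generic draw and $Q'$ for an independent copy of $Q$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $[A,B]=AB-BA$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

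Let $H=\mathbb EQ$ be the coverage matrix, let $r=\operatorname{tr}H>0$ be the mean task rank, and suppose $\operatorname{rank}Q\le n$ almost surely. The ratio of the largest coverage to the average coverage of observable directions is

$$\kappa=\frac{\|H\|_{\rm op}\operatorname{rank}H}{r}.$$

We always have $1\le\kappa\le d/r$. For uniform sampling from $T$ tasks, we also have $\kappa\le T$.

**Peak forgetting.** We use the normalized loss $\ell_t(w)=\|Q_t(w-w^\star)\|^2$, the squared distance to the solution set of task $t$. We average over a target that is independent of the designs and satisfies $\mathbb E w^\star w^{\star\top}=I$. The expected initial loss is then $r$. Define

$$
L(t,k)=\mathbb E\|Q_tP_k\cdots P_1\|^2,\qquad F(k)=\frac1k\sum_{t=1}^kL(t,k),\qquad \varphi=\frac1r\sup_{k\ge1}F(k).
$$

If forgetting is at most $\varepsilon$ times the initial loss for every fixed target, then $\varphi\le\varepsilon$. If the loss is instead given by a matrix $C_t$ with $aQ_t\preceq C_t\preceq bQ_t$, the relative peak changes by a factor of at most $b/a$, and our results apply with that factor.

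**Mask distance.** A *frame* is a matrix $V\in\mathbb R^{N\times d}$ with $V^\top V=I$, for some $N$. A *mask rule* assigns to each task a diagonal $N\times N$ matrix $D=D(Q)$ with entries $D_a\in\{0,1\}$. Masks of different tasks may overlap. Define

$$\delta=\frac1r\inf_{V,D}\mathbb E\|VQ-DV\|^2 .$$

If $VQ=DV$, then in the coordinates $Vw$ the update sets the masked coordinates to their target values and preserves the rest. The learner itself is given neither the frame nor the masks.

Let $\delta_{\rm basis}$ be the same infimum with $N=d$. Thus $r\delta_{\rm basis}$ is the mean squared distance from $Q$ to the nearest commuting family of projectors. Taking $D=0$ shows that $\delta\le\delta_{\rm basis}\le1$.

If $V$ has rows $v_a^\top$, the best mask rule has error $\sum_a\gamma(v_a)$, where

$$\gamma(v)=\mathbb E\min\{\|Qv\|^2,\|Pv\|^2\}. \tag{1}$$

A direction has small cost when a typical task either determines it almost completely or almost ignores it.

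## 3 An Inverse Theorem for Forgetting

We first show that masks prevent forgetting, and then prove the converse.

**Theorem 3.1 (Approximate masks prevent forgetting).** *For every frame, every mask rule, and all $1\le t\le k$,*

$$L(t,k)\le12\,\mathbb E\|VQ-DV\|^2 .$$

*In particular, $\varphi\le12\delta$.*

**Proof sketch.** Suppose a frame coordinate belongs to the mask with probability $p$. It accumulates error until it is first masked, which takes $1/p$ steps on average. The old task evaluates that coordinate with probability $p$. These factors cancel. Appendix B.1 gives the full proof.

**Theorem 3.2 (Inverse theorem).** *For every task distribution,*

$$\delta\lesssim\sqrt{\varphi\,\log(2n)\,\log(2\kappa)}.$$

**Proof sketch.** We divide the spectrum of $H$ into smooth dyadic bands. Averaging the forgetting identity over horizons shows that the tasks nearly preserve these bands and nearly commute within them (Appendices B.2 and B.3).

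Within a band, we build frame vectors by repeatedly splitting each vector into a part that a sampled task observes and a part that it does not. Near commutativity limits the disturbance caused by each split. If a fresh task still splits the current pieces substantially, it lowers an entropy potential that starts at $1+\log n$. Balancing entropy against disturbance gives the square root (Appendix B.4). Finally, all but $O(\log 2\kappa)$ bands carry geometrically decreasing weight (Appendix B.5).

For tasks of bounded rank and bounded $\kappa$, the theorem is free of the ambient dimension. It also gives a lower bound on forgetting for every distribution:

$$\varphi\gtrsim\frac{\delta^2}{\log(2n)\log(2\kappa)}.$$

For example, if $\gamma(v)\ge\eta\,v^\top Hv$ for all $v$, summing over a frame gives $\delta\ge\eta$. A condition on single directions thus certifies forgetting.

**Why the whole curve is needed.** In the exact criterion of Xu & Ma (2026, Proposition 4.5), it is enough to test $k=2$. This part of the criterion is not stable. For uniformly random rank-one tasks, let $c$ be the inner product of two independent uniform unit vectors. Then

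$$F(2)=\tfrac12\mathbb E[c^2(1-c^2)]\le\frac1{2d},\qquad \delta\ge d\,\mathbb E[c^2(1-c^2)]=\frac{d-1}{d+2}.$$

A mask representation also transfers guarantees to other sampling frequencies.

**Corollary 3.3 (Changing task frequencies).** *If $\widetilde\Pi$ has density at most $M$ with respect to $\Pi$, then for all $t\le k$,*

$$L^{\widetilde\Pi}(t,k)\lesssim M\,r\sqrt{\varphi\log(2n)\log(2\kappa)},$$

*where the quantities on the right refer to $\Pi$.*

**Proof.** The error of any frame and mask rule increases by a factor of at most $M$ under $\widetilde\Pi$. Apply Theorem 3.2 to $\Pi$ and Theorem 3.1 to $\widetilde\Pi$. $\square$

## 4 Sharpness and Its Interpretation

The square root and both logarithms in Theorem 3.2 are necessary simultaneously.

**Theorem 4.1 (Exact order of stability).** *Let $n\ge2$, $d\ge2n$, and $\varepsilon>0$. Over all distributions of rank-$n$ tasks in $\mathbb R^d$,*

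$$\sup_{\Pi:\ \varphi(\Pi)\le\varepsilon}\delta(\Pi)\;\asymp\;\min\Big\{1,\sqrt{\varepsilon\,\log n\,\log(d/n)}\Big\}.$$

**Proof sketch.** The upper bound follows from Theorem 3.2. For the lower bound, take orthogonal blocks, each a tensor product of $q\asymp\log n$ planes. Visit them at $J\asymp\log(d/n)$ geometrically spaced frequencies. With probability $1-\eta$, a task observes its entire block. Otherwise it observes one of two incompatible directions in one tensor factor. No frame suits both directions, so $\delta\gtrsim\eta$. Forgetting requires two partial tasks on the same factor before the block is fully observed, which gives $\varphi\lesssim\eta^2/(qJ)$. See Appendix C.

The construction exhibits two ways to reduce peak forgetting without masks. Tasks can act on different tensor factors of the same parameters, so that conflicts are rare. They can also be spread over many frequencies, so that their forgetting peaks at different times. Each device saves one logarithm. Theorem 3.2 shows that no distribution at constant distance from masks can save more than the two together.

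The inequality $\varphi\le12\delta$ also has the correct order. Consider the equally likely rows $(\sqrt h,\pm\sqrt{1-h})$ of Xu & Ma (2026, Theorem 5.2), with $0<h\le1/4$. They give $F(2)=h(1-h)(1-2h)^2$, while the standard basis gives $\delta\le2h$. Hence $\varphi\asymp\delta\asymp h$.

## 5 Frames, Bases, and Commuting Tasks

The definition of $\delta$ allows any number of coordinates. Few are needed.

**Theorem 5.1 (Reducing the frame).** *For every task distribution:*

*(i) some frame with $N\lesssim d$ has a mask rule satisfying $\mathbb E\|VQ-DV\|^2\le18\,\delta r$;*

*(ii) $\delta_{\rm basis}\le44\,\delta\log(e/\delta)$, where the right side is zero at $\delta=0$.*

**Proof sketch.** For (i), we sparsify the frame together with its cost and then renormalize. For (ii), we sample frame vectors in proportion to their squared distance from the span of those already chosen, and orthogonalize. When $m$ dimensions remain, the next vector costs $O(\min\{\delta r/m,\ r/d\})$. See Appendix D.

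Combining part (ii) with Theorem 3.2 gives a stable form of the zero-forgetting criterion.

**Corollary 5.2 (Small forgetting implies nearby commuting tasks).** *Put $x=\min\{1,\sqrt{\varphi\log(2n)\log(2\kappa)}\}$. There are orthogonal projectors $\widetilde Q=\widetilde Q(Q)$, all diagonal in one orthonormal basis, such that*

$$\mathbb E\|Q-\widetilde Q\|^2\lesssim r\,x\log(e/x).$$

By Theorem 4.1, the condition $x\to0$ is the exact threshold for this conclusion as well. We do not know whether the factor $\log(e/x)$ is necessary.

The same tools give a statement about matrices alone.

**Corollary 5.3 (Arbitrarily many almost commuting projectors).** *Let $Q$ be a random orthogonal projector of rank at most $n$ in $\mathbb R^d$, with $\frac1d\mathbb E\|[Q,Q']\|^2\le\varepsilon$. Put $y=\min\{1,\sqrt{\varepsilon\log(2n)}\}$. There are mutually commuting projectors $\widetilde Q=\widetilde Q(Q)$ with*

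$$\tfrac1d\,\mathbb E\|Q-\widetilde Q\|^2\lesssim y\log(e/y).$$

*The smallest possible left side can stay bounded away from zero when $\varepsilon\asymp1/\log n$.*

**Implications for continual learning.** In this model, a fixed representation that makes plain sequential fitting forget less than the threshold must already contain approximate task masks, possibly in unfamiliar coordinates. Our results concern i.i.d. tasks, exact fitting, a shared solution, and losses comparable to the normalized loss. They do not cover learners whose features change during training.

## 6 Related Work

Evron et al. (2022) relate continual linear regression to products of projections and characterize zero forgetting for two tasks. Xu & Ma (2026) extend that criterion to distributions and derive the identity from which our proof starts. Theirs is the closest earlier result, and it corresponds to the case $\varphi=0$ of Corollary 5.2 and Theorem 3.1.

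Evron et al. (2026) obtain dimension-independent decay rates for random orderings. The last-iterate bound of Dereziński & Dong (2026) implies the optimal $O(1/k)$ rate; see also Schliserman & Koren (2026). Exact formulas are available for specific random task models (Lin et al., 2023; Goldfarb et al., 2024), and Störk (2026) gives geometric conditions for learning a second task without forgetting. Methods such as PackNet impose masks by design (Mallya & Lazebnik, 2018). These works derive forgetting guarantees from the tasks or the algorithm. Theorem 3.2 derives task structure from a bound on forgetting.

For almost commuting Hermitian matrices in the normalized Frobenius norm, Glebsky (2010), Filonov & Kachkovskiy (2010), and Bansil & Kachkovskiy (2026) give bounds that are independent of dimension but depend on the number of matrices. Chao et al. (2017) separate $T$ projectors in operator norm with a loss proportional to $T$. De la Salle (2022) treats two almost commuting projective measurements. Corollary 5.3 has no dependence on the number of projectors and identifies the dependence on rank that replaces it.

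# Appendix

## Relation to Existing Tools

Sequential soft measurement is a known way to measure almost commuting observables jointly (Hastings, 2009). Conditioning until an entropy stops decreasing is the idea behind correlation rounding (Raghavendra & Tan, 2012) and its quantum versions (Brandão & Harrow, 2013). Lemma B.4 combines these ideas, using a potential bounded by task rank. The sampling rule in Appendix D.2 is the determinantal sampler of Hough et al. (2006). The three external theorems used in the proofs are stated below.

**Guide to the appendix.** Appendix A collects preliminaries. Appendices B, C, and D prove the results of Sections 3, 4, and 5.

## A Preliminaries

### A.1 Cited results

**Forgetting identity** (Xu & Ma, 2026, Theorem 3.1 and its proof). With $S(A)=\mathbb E[PAP]$, for $1\le t\le k$,

$$L(t,k)=\mathbb E\operatorname{tr}\big(S^{k-t}(Q)\,P\,S^{t-1}(I)\,P\big). \tag{2}$$

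This follows by conditioning on task $t$ and averaging the other tasks.

**Holevo's bound** (Holevo, 1973). For $\sigma\succeq0$ with trace one, let $\operatorname{Ent}(\sigma)=-\operatorname{tr}\sigma\log\sigma$, so that $0\le\operatorname{Ent}(\sigma)\le\log\operatorname{rank}\sigma$. Suppose

$$\Pr(Y=y,Y'=y')=p_y\operatorname{tr}(\sigma_yE_{y'}),$$

where $p$ is a probability vector, the $\sigma_y\succeq0$ have trace one, and the $E_{y'}\succeq0$ sum to $I$. Then the mutual information satisfies

$$\mathrm I(Y;Y')\le\operatorname{Ent}\Big(\sum_yp_y\sigma_y\Big)-\sum_yp_y\operatorname{Ent}(\sigma_y).$$

**Sparsification** (de Carli Silva et al., 2016, Theorem 3 of the arXiv version, extending Batson et al., 2012). For finitely many positive semidefinite $m\times m$ matrices $A_a$ with sum $A$, there are weights $y_a\ge0$, of which $O(m)$ are nonzero, such that $A\preceq\sum_ay_aA_a\preceq2A$.

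### A.2 The cost of a positive semidefinite matrix

For $A\succeq0$, define

$$\Gamma(A)=\inf\Big\{\sum_a\gamma(v_a):\ \sum_av_av_a^\top=A\Big\},$$

where the families are finite. By (1), $\Gamma(I)=\delta r$. The function $\Gamma$ is subadditive, and $\Gamma(A)\le\operatorname{tr}(HA)$.

**Lemma A.1.** *The infimum is attained. Moreover, let $(W_x)$ be a finite family of bounded random matrices, independent of $Q$, with $\mathbb E\sum_xW_x^\top W_x=A$. Then*

$$\Gamma(A)\le\mathbb E\sum_x\min\{\|W_xQ\|^2,\|W_xP\|^2\}.$$

*Proof.* The function $\gamma$ is continuous and homogeneous of degree two. The set $\{(vv^\top,\gamma(v)):\|v\|=1\}$ is compact, and its first component has trace one. The convex cone it generates is therefore closed, which proves attainment.

Sum $(vv^\top,\gamma(v))$ over all rows $v^\top$ of all the $W_x$. This sum lies in the cone, and so does its expectation. The first component of the expectation is $A$. The second is at most the stated bound, since a sum of minima is at most the minimum of the sums. $\square$

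### A.3 An inequality for two bits

**Lemma A.2.** *For $\{0,1\}$-valued random variables $Y,Y'$,*

$$\min_y\Pr(Y'=y)\le30\,\mathrm I(Y;Y')+8\Pr(Y\ne Y').$$

*Proof.* After flipping both bits if necessary, the minimum is $p=\Pr(Y'=1)\le1/2$. We may assume $\Pr(Y\ne Y')<p/8$. Then

$$\Pr(Y=Y'=1)\ge\tfrac78p,\qquad \Pr(Y=1)\Pr(Y'=1)\le\tfrac9{16}p.$$

Relative entropy satisfies $\mathrm{KL}(\mu\|\nu)\ge\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. Keeping the term $(1,1)$ gives $\mathrm I(Y;Y')\ge(\sqrt{7/8}-3/4)^2p\ge p/30$. $\square$

## B Forgetting and Mask Distance

### B.1 Proof of Theorem 3.1

Put $Z=VQ-DV$ and $T=P_k\cdots P_{t+1}$. Dropping the contraction $P_{t-1}\cdots P_1$ gives

$$L(t,k)\le\mathbb E\|QTP\|^2,$$

where $(Q,D)$ is independent of $T$.

**Step 1: one frame vector.** Fix a row $v^\top=v_a^\top$ of $V$. Apply an i.i.d. sequence of tasks to $v$, and write $D_{j,a}$ for the $a$-th mask entry of task $j$. Define

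$$
\tau=\min\{j:D_{j,a}=1\},\qquad z_j=P_j\cdots P_1v-\mathbf 1_{\{j<\tau\}}v,\qquad \xi_j=\|(Q_j-D_{j,a}I)v\|^2 .
$$

We have $z_0=0$. For $j\ge1$ there are three cases.

- If $j<\tau$, then $z_j=P_jz_{j-1}-Q_jv$. The two terms are orthogonal, so $\|z_j\|^2\le\|z_{j-1}\|^2+\xi_j$.
- If $j=\tau$, then $z_j=P_jz_{j-1}+P_jv$, so $\|z_j\|^2\le2\|z_{j-1}\|^2+2\xi_j$.
- If $j>\tau$, then $z_j=P_jz_{j-1}$.

Thus $\|z_j\|^2\le2\sum_{i\le\tau}\xi_i$ for every $j$. Let $p_a=\Pr(D_a=1)$. The event $\{\tau\ge i\}$ is independent of task $i$, so $\mathbb E\sum_{i\le\tau}\xi_i=\mathbb E\xi_1/p_a$ when $p_a>0$. Hence, including the trivial case $p_a=0$,

$$p_a\,\mathbb E\|z_j\|^2\le2\,\mathbb E\xi_1. \tag{3}$$

**Step 2: the whole frame.** The transpose $T^\top$ is a product of $k-t$ i.i.d. projectors. Applying Step 1 to each row gives $VT=AV+Y$, where $A$ is diagonal with entries in $\{0,1\}$ and the rows of $Y$ are the corresponding vectors $z_{k-t}^\top$. Both $A$ and $Y$ are independent of $(Q,D)$. Summing (3) over $a$ gives $\mathbb E\|DY\|^2\le2\mathbb E\|Z\|^2$.

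Since $DA=AD$ and $DVP=-ZP$,

$$VQTP=ZTP-AZP+DYP.$$

The matrix $V$ is an isometry. The triangle inequality in $L^2$ therefore yields

$$\mathbb E\|QTP\|^2\le(2+\sqrt2)^2\,\mathbb E\|Z\|^2\le12\,\mathbb E\|Z\|^2.\qquad\square$$

### B.2 Averaging the forgetting curve

The rest of Appendix B proves Theorem 3.2. Almost surely, $Q$ vanishes on $\ker H$. Restricting to the range of $H$ preserves $\varphi,r,n,\kappa$, and a basis of $\ker H$ can be added to any frame at zero cost. We therefore assume $H\succ0$, so that $d\|H\|_{\rm op}=\kappa r$.

**Lemma B.1.** *For $s>0$ and $R=s(sI+H)^{-1}$,*

$$\mathbb E\|QRPR\|^2+\frac1s\,\mathbb E\|QRQ'RPR\|^2\le\varphi r.$$

*Proof.* Put $z=(1+s)^{-1}$ and

$$G=(1-z)\sum_{m\ge0}z^mS^m=s\big((1+s)\mathrm{Id}-S\big)^{-1}.$$

The series converges because $S$ is a contraction in Frobenius norm, and $G$ preserves positive semidefiniteness. By (2),

$$\mathbb E\operatorname{tr}\big(G(Q)\,P\,G(I)\,P\big)=(1-z)^2\sum_{k\ge1}kz^{k-1}F(k)\le\varphi r. \tag{4}$$

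Let $\Phi(A)=\mathbb E[Q'AQ']$, so that $S(A)=A-HA-AH+\Phi(A)$. For $A\succeq0$, the matrix $X=G(A)$ solves

$$sX+HX+XH=sY,\qquad Y=A+s^{-1}\Phi(X)\succeq0.$$

Hence $X=\mathbb E[e^{-\zeta H}Ye^{-\zeta H}]$, where $\zeta$ is exponential with rate $s$. Since $\mathbb Ee^{-\zeta H}=R$,

$$X-RYR=\mathbb E\big[(e^{-\zeta H}-R)\,Y\,(e^{-\zeta H}-R)\big]\succeq0.$$

In particular, $X\succeq RAR$. Substituting this into $Y$ gives

$$G(A)\succeq RAR+s^{-1}R\,\Phi(RAR)\,R.$$

In (4), use this bound for $G(Q)$ and use $G(I)\succeq R^2$. The two resulting traces are the squared norms in the statement. $\square$

### B.3 Localizing the tasks by coverage

Let $s_j=2^{-j}\|H\|_{\rm op}$ for $j\ge0$, and let $\Theta=\log_2(\|H\|_{\rm op}H^{-1})\succeq0$. For a real function $\psi$, write $\psi_j=\psi(\Theta-jI)$. All such matrices commute with one another. We use

$$
f(x)=\cos(\pi x/2)\,\mathbf 1_{\{|x|\le1\}},\quad g(x)=\min\{1,(2-|x|)_+\},\quad \rho(x)=\frac1{1+2^{-x}},\quad u=\frac g\rho .
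$$

The functions $f,g,u$ are Lipschitz and supported in $[-2,2]$, and $0\le u\le5$. Also,

$$\sum_{j\ge0}f_j^2=I,\qquad g_jf_j=f_j,\qquad R_j:=\rho_j=s_j(s_jI+H)^{-1}.$$

Only finitely many $f_j$ are nonzero.

**Lemma B.2.** *For $\psi\in\{f,g,u\}$ and every integer $J\ge0$,*

$$\sum_{j=0}^J\mathbb E\|[Q,\psi_j]\|^2\lesssim(J+1)\varphi r.$$

*Proof.* Work in an eigenbasis of $\Theta$, with eigenvalues $\theta_a$. The left side equals $\sum_{a,b}w_{ab}\,\mathbb EQ_{ab}^2$, where

$$w_{ab}=\sum_{j=0}^J\big(\psi(\theta_a-j)-\psi(\theta_b-j)\big)^2.$$

By symmetry, suppose $\theta_a\le\theta_b$. At most ten terms are nonzero, so $w_{ab}\lesssim\min\{1,\theta_b-\theta_a\}^2$. Moreover, $w_{ab}=0$ unless $\theta_a\le J+2$.

In that case take $i=\lfloor\theta_a\rfloor\le J+2$. Both $\rho(\theta_a-i)$ and $\rho(\theta_b-i)$ are at least $1/2$. Since $\rho$ is increasing and $\rho'$ has a positive minimum on $[0,2]$,

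$$\rho(\theta_b-i)-\rho(\theta_a-i)\gtrsim\min\{1,\theta_b-\theta_a\}.$$

It follows that $w_{ab}Q_{ab}^2\lesssim(R_i[Q,R_i]R_i)_{ab}^2$. The left side of the lemma is thus at most a constant times

$$\sum_{i=0}^{J+2}\mathbb E\|R_i[Q,R_i]R_i\|^2.$$

Finally, $[Q,R]=QRP-PRQ$ gives $\|R[Q,R]R\|\le2\|QRPR\|$. Apply Lemma B.1 at each $s_i$. $\square$

Define the localized tasks $B_j=g_jQg_j$ and $B_j'=g_jQ'g_j$. They satisfy $0\preceq B_j\preceq I$ and $\operatorname{rank}B_j\le n$. Put

$$\varepsilon_j=\mathbb E\|B_jf_j-f_jQ\|^2+\frac1{s_j}\mathbb E\|[B_j,B_j']\|^2.$$

**Lemma B.3.** *For every integer $J\ge0$, we have $\sum_{j=0}^J\varepsilon_j\lesssim(J+1)\varphi r$.*

*Proof.* Fix $j$ and omit it from the notation. Since $gf=f$, we have $Bf-fQ=g[Q,f]$.

For the commutator, use $g=uR$, and move $u$ across $Q$ and $g$ across $Q'$:

$$
\begin{aligned}
BB'&=gQ\,uRg\,Q'g\\
&=g[Q,u]RgQ'g+guQR[g,Q']g+guQRQ'g^2 .
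\end{aligned}
$$

In the last term, $g^2=R(Q+P)gu$ and $gu=Ru^2$. Hence

$$guQRQ'g^2=(gu)\,QRQ'RQ\,(gu)+gu\,(QRQ'RPR)\,u^2.$$

The first matrix on the right is symmetric, so it cancels in $[B,B']=BB'-(BB')^\top$. Therefore

$$\|[B,B']\|^2\lesssim\|[Q,u]gRQ'\|^2+\|QR[g,Q']\|^2+\|QRQ'RPR\|^2.$$

We have $RHR\preceq(s/4)I$. Averaging the first term over $Q'$ and the second over $Q$ gives

$$\varepsilon_j\lesssim\sum_{\psi\in\{f,g,u\}}\mathbb E\|[Q,\psi_j]\|^2+\frac1{s_j}\mathbb E\|QR_jQ'R_jPR_j\|^2.$$

Sum over $j$ and apply Lemmas B.1 and B.2. $\square$

### B.4 Constructing frame vectors

The next lemma holds for any random orthogonal projector $Q$.

**Lemma B.4.** *Let $M$ be a fixed symmetric matrix with $\|M\|_{\rm op}\le1$. Let $B=B(Q)$ satisfy $0\preceq B\preceq I$ and $\operatorname{rank}B\le n$, and let $B'=B(Q')$. Put*

$$\alpha=\mathbb E\|BM-MQ\|^2,\qquad\beta=\mathbb E\|[B,B']\|^2.$$

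*Then*

$$\Gamma(M^2)\lesssim\alpha+\|M\|\sqrt{\beta\log(2n)}.$$

*Proof.* **Step 1: repeated splitting.** Define $K_0(B)=\cos(\pi B/2)$ and $K_1(B)=\sin(\pi B/2)$. Their squares sum to $I$, and $\operatorname{rank}K_1(B)\le n$. Draw i.i.d. tasks $Q_1,Q_2,\dots$. For a word $x\in\{0,1\}^t$, set

$$U_x=K_{x_t}(B(Q_t))\cdots K_{x_1}(B(Q_1)),\qquad W_x=U_xM,$$

with $U_\emptyset=I$. Summing over words of length $t$ gives $\sum_xU_x^\top U_x=\sum_xU_xU_x^\top=I$. At stage $t$, write $Q=Q_{t+1}$ and $B=B(Q_{t+1})$. By Lemma A.1,

$$\Gamma(M^2)\le\mathbb E\sum_{|x|=t}\min\{\|W_xQ\|^2,\|W_xP\|^2\}. \tag{5}$$

**Step 2: disturbance grows at most linearly.** Let

$$\mathcal T(A)=\mathbb E\sum_{y\in\{0,1\}}K_y(B')AK_y(B').$$

In an eigenbasis of $B'$, with eigenvalues $\lambda_a\in[0,1]$, the map inside the expectation multiplies $A_{ab}$ by $\cos(\pi(\lambda_a-\lambda_b)/2)\in[0,1]$. Thus $\mathcal T$ is self-adjoint for the Frobenius inner product, with spectrum in $[0,1]$. Since $2(1-\cos\theta)\le\theta^2$,

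$$2\langle A,A-\mathcal TA\rangle\le\frac{\pi^2}4\,\mathbb E\|[A,B']\|^2.$$

For fixed symmetric $A$, expand the squares and use $1-\lambda^t\le t(1-\lambda)$ on $[0,1]$:

$$\mathbb E\sum_{|x|=t}\|[A,U_x]\|^2=2\langle A,A-\mathcal T^tA\rangle\le\frac{\pi^2t}4\,\mathbb E\|[A,B']\|^2.$$

The matrix $B$ is independent of the $U_x$, and $BW_x-W_xQ=[B,U_x]M+U_x(BM-MQ)$. Consequently,

$$\mathbb E\sum_{|x|=t}\|BW_x-W_xQ\|^2\le2\alpha+\frac{\pi^2}2\,t\beta. \tag{6}$$

**Step 3: an entropy potential.** Condition on all the sampled tasks, and omit words with $W_x=0$. Let $\omega_x=\|W_x\|^2$ and $\sigma_x=W_x^\top W_x/\omega_x$. Define

$$
\Psi_x=\begin{cases}\operatorname{Ent}(\sigma_x),&\text{if $x$ contains a }1,\\ 1+\log n,&\text{otherwise.}\end{cases}
$$

In the first case $\operatorname{rank}\sigma_x\le n$, so $\Psi_x\le\log n$.

Fix $x$ of length $t$. With $E_0=P$ and $E_1=Q$, define two bits by

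$$\Pr(Y=y,Y'=y')=\frac{\|K_y(B)W_xE_{y'}\|^2}{\omega_x}=p_y\operatorname{tr}(\sigma_{xy}E_{y'}),\qquad p_y=\frac{\omega_{xy}}{\omega_x}.$$

Then $\sum_yp_y\sigma_{xy}=\sigma_x$ and $\Pr(Y'=y')=\|W_xE_{y'}\|^2/\omega_x$. On $[0,1]$ we have $\sin(\pi\lambda/2)\le\pi\lambda/2$ and $\cos(\pi\lambda/2)\le\pi(1-\lambda)/2$. Hence

$$
\omega_x\Pr(Y\ne Y')\le\frac{\pi^2}4\big(\|BW_xP\|^2+\|(B-I)W_xQ\|^2\big)=\frac{\pi^2}4\|BW_x-W_xQ\|^2. \tag{7}
$$

We claim that

$$\min_y\Pr(Y'=y)\le30\Big(\Psi_x-\sum_yp_y\Psi_{xy}\Big)+8\Pr(Y\ne Y'). \tag{8}$$

If $x$ contains a $1$, this follows from Holevo's bound and Lemma A.2. Otherwise $\Psi_{x0}=\Psi_x$ and $\Psi_{x1}\le\Psi_x-1$, so the expression in parentheses is at least $p_1$. The claim then follows from $\Pr(Y'=1)\le p_1+\Pr(Y\ne Y')$.

**Step 4: telescoping.** Let $\Lambda_t=\mathbb E\sum_{|x|=t}\omega_x\Psi_x\ge0$, so that $\Lambda_0=(1+\log n)\|M\|^2$. Multiply (8) by $\omega_x$, sum over $x$, and take expectations. By (5), (6), and (7),

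$$\Gamma(M^2)\le30(\Lambda_t-\Lambda_{t+1})+4\pi^2\alpha+\pi^4t\beta.$$

Averaging over $t=0,\dots,m-1$ gives

$$\Gamma(M^2)\le\frac{30\Lambda_0}{m}+4\pi^2\alpha+\frac{\pi^4}2(m-1)\beta.$$

The case $M=0$ is trivial. Otherwise take $m=\lceil\sqrt{\Lambda_0/\beta}\,\rceil$ if $\beta>0$, and let $m\to\infty$ if $\beta=0$. $\square$

### B.5 Proof of Theorem 3.2

Let $\mu_j=\operatorname{tr}(Hf_j^2)$, so that $\sum_j\mu_j=r$. On the range of $f_j$, the eigenvalues of $H$ lie in $[s_j/2,2s_j]$. Hence

$$s_j\|f_j\|^2\le2\mu_j,\qquad\mu_j\le2s_jd=2^{1-j}\kappa r. \tag{9}$$

Apply Lemma B.4 with $M=f_j$ and $B=B_j$. Here $\alpha\le\varepsilon_j$ and $\beta\le s_j\varepsilon_j$, so

$$\Gamma(f_j^2)\lesssim\varepsilon_j+\sqrt{\mu_j\varepsilon_j\log(2n)}.$$

If $\varepsilon_j>\mu_j$, use $\Gamma(f_j^2)\le\mu_j$ instead. In both cases, $\Gamma(f_j^2)\lesssim\sqrt{\mu_j\varepsilon_j\log(2n)}$. Subadditivity gives

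$$\delta r=\Gamma(I)\lesssim\sqrt{\log(2n)}\sum_{j\ge0}\sqrt{\mu_j\varepsilon_j}.$$

Set $J=\lceil\log_2\kappa\rceil$. By Cauchy–Schwarz and Lemma B.3,

$$\sum_{j=0}^J\sqrt{\mu_j\varepsilon_j}\lesssim r\sqrt{(J+1)\varphi}.$$

For $j=J+i$ with $i\ge1$, (9) gives $\mu_j\le2^{1-i}r$, and Lemma B.3 gives $\varepsilon_j\lesssim(i+1)(J+1)\varphi r$. These terms also sum to $O(r\sqrt{(J+1)\varphi})$. Since $J+1\lesssim\log(2\kappa)$, the theorem follows. $\square$

## C Proof of Theorem 4.1

For rank-$n$ tasks, $r=n$ and $\kappa\le d/n$. The upper bound follows from Theorem 3.2 and $\delta\le1$.

**Step 1: construction.** Put $q=\lfloor\log_2n\rfloor$, $m=2^q$, and $J=\lfloor\log_2(d/n)\rfloor$. Then $q,J\ge1$ and $n/2<m\le n$. For each level $j=0,\dots,J-1$, take $2^j$ blocks, each a copy of $(\mathbb R^2)^{\otimes q}$. Add one padding space $\mathbb R^n$. These spaces fit orthogonally in $\mathbb R^d$, since $m(2^J-1)+n\le d$.

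On a block, let $\mathsf Z_i$ and $\mathsf X_i$ act on tensor factor $i$ by

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

respectively, and by the identity on the other factors. Fix $0<\eta\le1/2$ and draw a task as follows.

1. Choose a uniform level, then a uniform block at that level. Each block at level $j$ has probability $p_j=2^{-j}/J$.
2. With probability $1-\eta$, the task is *full*, and $Q$ is the identity on this block. Otherwise it is *partial*, and $Q=(I+U)/2$ on this block, with $U$ uniform among the $2q$ matrices $\mathsf Z_i,\mathsf X_i$.
3. On the padding space, $Q$ projects onto the first $n-m$ coordinates for a full task and the first $n-m/2$ coordinates for a partial task. Everywhere else, $Q=0$.

Every task has rank exactly $n$.

**Step 2: forgetting.** Fix $t\le k$ with $k\ge2$; the case $k=1$ has zero loss. All projectors are block diagonal, and they commute on the padding space. Hence $Q_tP_k\cdots P_1$ vanishes outside the block of task $t$. For it to be nonzero on that block, three conditions are necessary.

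- Task $t$ is partial.
- No task among the first $k$ is full on that block. Otherwise the product vanishes there.
- Another task among the first $k$ is partial on the same block and tensor factor. Otherwise $Q_t$ commutes with every factor, and $Q_tP_t=0$.

When these hold, the squared norm is at most $m/2$. A union bound over the other partial task gives

$$L(t,k)\le\frac m2\cdot\frac1J\sum_{j=0}^{J-1}\eta\,(k-1)\frac{p_j\eta}{q}\Big(1-\frac{p_j}2\Big)^{k-2}\le\frac{m\eta^2}{qJ}\sum_{j=0}^{J-1}y_je^{-y_j/2},$$

where $y_j=(k-1)p_j$. We have $ye^{-y/2}\le2\int_{y/2}^ye^{-x/2}\,dx$ and $y_{j+1}=y_j/2$, so the last sum is at most $4$. Therefore

$$\varphi\le\frac{4\eta^2}{qJ}.$$

**Step 3: mask distance.** Let $v$ be a vector in one block. Since $(\mathsf Z_i\pm\mathsf X_i)^2=2I$,

$$|v^\top\mathsf Z_iv|+|v^\top\mathsf X_iv|\le\sqrt2\,\|v\|^2.$$

With $c_0=(1-1/\sqrt2)/2$, averaging over $U$ gives

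$$\mathbb E_U\min_\pm\Big\|\frac{I\pm U}2v\Big\|^2=\mathbb E_U\frac{\|v\|^2-|v^\top Uv|}2\ge c_0\|v\|^2. \tag{10}$$

For an arbitrary $v\in\mathbb R^d$, components outside the chosen block can only increase both $\|Qv\|^2$ and $\|Pv\|^2$. Thus

$$\gamma(v)\ge c_0\eta\sum_b\Pr(\text{block }b)\,\|v^{(b)}\|^2,$$

where $v^{(b)}$ is the component in block $b$. Every frame satisfies $\sum_a\|v_a^{(b)}\|^2=m$. Hence $\delta\ge c_0\eta m/n\ge\eta/14$.

Choose $\eta=\frac12\min\{1,\sqrt{\varepsilon qJ}\}$. Then $\varphi\le\varepsilon$ and $\delta\ge\frac1{28}\min\{1,\sqrt{\varepsilon qJ}\}$. Since $q\asymp\log n$ and $J\asymp\log(d/n)$, the lower bound follows. $\square$

## D Frames and Bases

By Lemma A.1, we may fix a frame $V$, with rows $v_a^\top$, and a mask rule such that $\mathbb E\|VQ-DV\|^2=\sum_a\gamma(v_a)=\delta r$.

### D.1 Proof of Theorem 5.1(i)

Apply sparsification to the matrices $v_av_a^\top\oplus\gamma(v_a)$ of size $d+1$. Let $W$ have the $O(d)$ rows $\sqrt{y_a}\,v_a^\top$ with $y_a>0$, and restrict $D$ to those rows. Then $G=W^\top W$ and $Z=WQ-DW$ satisfy

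$$I\preceq G\preceq2I,\qquad\mathbb E\|Z\|^2\le2\delta r.$$

Since $[G,Q]=W^\top Z-Z^\top W$, we have $\|[G,Q]\|\le2\sqrt2\|Z\|$. The function $x^{-1/2}$ is $\frac12$-Lipschitz on $[1,2]$, so comparing entries in an eigenbasis of $G$ gives $\|[G^{-1/2},Q]\|\le\sqrt2\|Z\|$.

The matrix $\widetilde V=WG^{-1/2}$ is a frame, and

$$\|\widetilde VQ-D\widetilde V\|=\big\|W[G^{-1/2},Q]+ZG^{-1/2}\big\|\le3\|Z\|.$$

Squaring and taking expectations proves the claim. $\square$

### D.2 Proof of Theorem 5.1(ii)

**Step 1: compress the masks.** Put $A=V^\top DV$ and $Z=DV-VA$. Then $V^\top Z=0$ and $DV-VQ=Z+V(A-Q)$, so

$$\mathbb E\|Z\|^2+\mathbb E\|A-Q\|^2=\delta r. \tag{11}$$

In particular, $\mathbb E\|A\|^2\le4r$.

**Step 2: sample a basis.** The following choices are independent of the task. Start with $E_d=I$. Given a projector $E_m$ of rank $m\ge1$, choose an index $a$ with probability $\|E_mv_a\|^2/m$, and set

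$$u_m=\frac{E_mv_a}{\|E_mv_a\|},\qquad E_{m-1}=E_m-u_mu_m^\top.$$

The vectors $u_1,\dots,u_d$ form an orthonormal basis. Since $\mathbb E[u_mu_m^\top\mid E_m]=E_m/m$, induction gives

$$\mathbb EE_m=\frac mdI,\qquad\mathbb Eu_mu_m^\top=\frac1dI. \tag{12}$$

With expectations over both the task and the basis, define

$$\alpha_m=\mathbb E\|E_{m-1}Au_m\|^2,\qquad\beta_m=\mathbb E\|(I-E_m)AE_m\|^2.$$

We have

$$\|(I-E_{m-1})AE_{m-1}\|^2=\|(I-E_m)AE_m\|^2-\|(I-E_m)Au_m\|^2+\|E_{m-1}Au_m\|^2,$$

and therefore

$$\beta_{m-1}=\Big(1-\frac1m\Big)\beta_m+\alpha_m,\qquad\beta_d=0. \tag{13}$$

**Step 3: bound each step.** Write $E=E_m$. If index $a$ is chosen, then $E_{m-1}u_m=0$ gives $\|E_{m-1}Au_m\|\le\|E(A-D_aI)u_m\|$. The average of its square over $a$ is at most

$$\frac1m\sum_a\|E(A-D_aI)Ev_a\|^2=\frac1m\|DVE-VEAE\|^2.$$

Now $DVE-VEAE=ZE+V(I-E)AE$, and the two terms are orthogonal because $V^\top Z=0$. By (11) and (12),

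$$\alpha_m\le\frac{\beta_m}m+\frac{\delta r}d.$$

Substitution in (13) gives $\beta_{m-1}\le\beta_m+\delta r/d$. Hence $\beta_m\le(d-m)\delta r/d$ and $\alpha_m\le\delta r/m$. By (12), we also have $\alpha_m\le\mathbb E\|Au_m\|^2\le4r/d$.

Use the second bound for $m\le\delta d$ and the first for $m>\delta d$:

$$\sum_{m=1}^d\alpha_m\le\delta r\big(5+\log(1/\delta)\big).$$

If $\delta=0$, every $\alpha_m$ is zero.

**Step 4: return to the tasks.** Let $\operatorname{off}(\cdot)$ denote the sum of squared off-diagonal entries in the sampled basis. Then $\mathbb E\operatorname{off}(A)=2\sum_m\alpha_m$, and (11) gives

$$\mathbb E\operatorname{off}(Q)\le4\sum_m\alpha_m+2\delta r.$$

Put $q_m=u_m^\top Qu_m$. Because $Q$ is a projector,

$$\operatorname{off}(Q)=\sum_mq_m(1-q_m)\ge\frac12\sum_m\min\{q_m,1-q_m\}.$$

Thus $\mathbb E\sum_m\gamma(u_m)\le\delta r\,(44+8\log(1/\delta))$. Some realization of the basis satisfies this bound, which proves (ii). $\square$

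### D.3 Proofs of Corollaries 5.2 and 5.3

The function $x\log(e/x)$ is increasing and concave on $[0,1]$. Corollary 5.2 therefore follows from Theorems 3.2 and 5.1(ii).

For Corollary 5.3, we may assume $r>0$. Lemma B.4 with $M=I$ and $B=Q$, together with $\delta r\le d$, gives $\delta r/d\lesssim y$. Since $r\le d$, Theorem 5.1(ii) yields

$$\frac{\delta_{\rm basis}\,r}d\le44\,\frac{\delta r}d\log\frac{ed}{\delta r}\lesssim y\log(e/y).$$

For the last assertion, take a single block from Appendix C, with $d=2^q$, no padding, and only partial tasks. Two tasks commute unless they use the same tensor factor, so $\frac1d\mathbb E\|[Q,Q']\|^2\le1/q$. By (10), every orthonormal basis has total cost at least $c_0d$. $\square$
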